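\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\T}{\mathbb T}
\newcommand{\DD}{\mathbb D}
\newcommand{\Ind}{\mathbb I}
\newcommand{\BL}{\ell_2^{\scriptscriptstyle BL}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathcal E}

\title{Sharp stability constants for band-limited extensions of one-sided sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The paper determines how much the Tikhonov regularized closed equation for band-limited extension of a one-sided sequence amplifies square-summable errors. The spectrum gap can be any measurable set of neither zero nor full measure. For the regularization parameter $\rho>0$, the known bound $1+\rho^{-1}$ is replaced by the best constant $1/(2\sqrt{\rho(1+\rho)})$. For the first $L$ values of the extension, the exact growth exponent of the best constant as $\rho\to0$ is found, uniformly in $L$, in terms of a mountain pass problem for the harmonic measure of the gap. The same problem gives the exponent of the minimax extrapolation error. For the low-pass band, asymptotic equivalents are obtained for fixed $L$ and below, at, and above a critical horizon of order $\log(1/\rho)$. For $\rho=0$, the equation is solvable only for traces of band-limited sequences, which corrects an earlier statement.
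\end{abstract}

\section{Introduction}
We consider extension of a square-summable sequence $\{x(t)\}_{t\le0}$ to the future times, without a probabilistic model. Dokuchaev \cite{D1} proposed to fit a low-pass sequence to the observed past, with a penalty of weight $\rho$ on its energy. He showed that the future part $y$ of the fit satisfies a closed equation
\[
(1+\rho)y=Ay+a(x).
\]
His main results, Theorems 1 and 2 of \cite{D1}, assert unique solvability for all $x$ and all $\rho\ge0$, and the estimate $\|y\|\le(1+\rho^{-1})\|x\|$ for $\rho>0$. The subsequent paper \cite{D2} admits more general spectra and observation sets; for a half-line, it gives the same constant. This constant depends neither on the band nor on the number $L$ of values to be forecast. The discussion in \cite{D1} expects long forecasts to be poor, but does not say how long a forecast can be.

The present paper studies the best constant $C(\rho,L)$ in the estimate for the first $L$ values of $y$. We allow any measurable spectrum gap of neither zero nor full measure. With $s=\frac12\log(1+\rho^{-1})$, our main result (Theorem \ref{Th3}) states that
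\begin{equation}\label{intro}
C(\rho,L)=\rho^{-[1-J(L/s)]/2+o(1)}\quad\text{as }\rho\to0,\quad\text{uniformly in }L\ge1.
\end{equation}
Here $J$ is a mountain pass level built from the harmonic measure of the gap. The theorem also gives a non-asymptotic upper bound with this exponent, and the limit of $\sqrt\rho\,C(\rho,L)$ as $L/s\to\tau$, for all but countably many $\tau$. For the low-pass band $[-\Omega,\Omega]$ of \cite{D1}, Theorem \ref{Th4} gives asymptotic equivalents, with a transition at $L=\pi^{-1}\cot(\Omega/2)\,s$. Theorem \ref{Th5} shows that $J$ also governs the least error of any method that extrapolates a band-limited sequence of bounded energy from its noisy past. In addition, we show that the assertion of \cite{D1} for $\rho=0$ is not correct, and replace it by a solvability criterion (Theorem \ref{Th1}).

Related results have been obtained in other settings. Prediction from finitely many samples was studied in \cite{Sl,La}, and \cite{La} showed that errors in the samples restrict the range of extrapolation. In \cite{HZ}, the sharp order of the error was found for exact samples and a horizon of one step. Noise sensitivity of particular one-step predictors was estimated in \cite{D3}. Optimal power laws for continuation of analytic functions to a given point were obtained in \cite{DT,BDM,GH}. For a stationary process in white noise, multi-step predictors come from the Wiener--Kolmogorov theory \cite{W}; see \cite{LS} for a numerical treatment of band-limited processes. The one-step error has a closed form, see e.g.\ \cite[(11)]{LW}, which contains the value $J(0+)$. Our setting differs in that the horizon grows as $\rho\to0$ and the gap has no regularity. We are not aware of earlier versions of (\ref{intro}) for growing $L$.

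Several of our tools are known. The factorization behind Theorem \ref{Th2} is that of \cite{W}, and near optimality of Tikhonov regularization is due to Miller \cite{M}. Lemma \ref{L2} adapts the generating function approach to Faber polynomials \cite{U}; inversion of maps of the type used there also occurs in free probability \cite{BB}. In the low-pass case, our Taylor coefficients are a limiting case of Meixner--Pollaczek polynomials. Saddle point and Airy asymptotics are known for these polynomials \cite{LiW} and for coefficients of other large powers \cite{BFZ}; we derive the versions needed for operator norms.

\section{Some definitions and background}
Let $\DD$ be the open unit disc, let $\T$ be the unit circle, and let $m$ be the Lebesgue measure on $\T$ with $m(\T)=1$. We identify a complex sequence $v\in\ell_2(\mathbb Z)$ with the function $\sum_tv(t)z^{t-1}\in L_2(\T,m)$; this is its Z-transform, up to a reflection and a shift. Let $\ell_2^+$ and $\ell_2^-$ consist of the sequences supported on $t\ge1$ and on $t\le0$. Thus $\ell_2^+$ is the Hardy space $H^2(\DD)$. Let $P$ be the orthogonal projection on $\ell_2^+$, and let $P_L$ be the projection on the coordinates $1,\dots,L$, i.e.\ on the polynomials of degree less than $L$. We write $[z^k]\varphi$ for a Taylor coefficient of $\varphi$.

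Throughout the paper, we are given a measurable set $G\subset\T$, the \emph{gap}, such that
\[
\mu=m(G)\in(0,1).
\]
Let $E=\T\setminus G$, $\Omega=\pi(1-\mu)$, and $h(k)=\int_Ez^{-k}dm$. Let $\BL$ be the space of \emph{band-limited} sequences, i.e.\ of functions in $L_2(\T)$ vanishing a.e.\ on $G$. The \emph{trace} of $v$ is $v-Pv$.

In the \emph{low-pass case}, $E=\{e^{i\omega}:|\omega|\le\Omega\}$ and $h(k)=\sin(\Omega k)/(\pi k)$ for $k\ne0$. For this set, and any other set symmetric under conjugation, $h$ is real, and the results below hold with the same constants for the real sequences used in \cite{D1}.

We will use the following uniqueness property \cite[Theorem 17.18]{R}:
\begin{itemize}
\item[(U)] if $v\in\ell_2(\mathbb Z)$ vanishes on a half-line and, as a function on $\T$, vanishes on a set of positive measure, then $v=0$.
\end{itemize}

For $z\in\DD$ and real $s$, let
\[
\psi(z)=\int_G\frac{\xi+z}{\xi-z}\,dm(\xi)=\mu-2\sum_{k\ge1}h(k)z^k,\qquad u=\re\psi,\qquad f_s=e^{-s\psi}=\sum_{k\ge0}c_k(s)z^k,
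\]
and let $c_k=0$ for $k<0$. The function $u$ is the harmonic measure of $G$. We have $0<u<1$, and the radial limits of $u$ equal the indicator $\Ind_G$ a.e. Differentiation of $f_s$ in $z$ gives
\begin{equation}\label{rec}
c_0(s)=e^{-s\mu},\qquad kc_k(s)=2s\sum_{j=1}^kjh(j)c_{k-j}(s).
\end{equation}

Call a set $Z\subset\DD$ \emph{admissible} if it is connected, contains $0$, and has $\sup_Z|z|=1$. For $\tau>0$, define the mountain pass level
\begin{equation}\label{J}
J(\tau)=\inf_{Z\ \rm admissible}\ \sup_{z\in Z}\,\bigl[u(z)+\tau\log|z|\bigr].
\end{equation}
For $\zeta\in\T$, let
\[
D(\zeta)=2\int_G\frac{dm(\xi)}{|\xi-\zeta|^2},\qquad \tau_*=\min_\T D\in(0,+\infty],\qquad E_\tau=\{\zeta\in\T:D(\zeta)<\tau\}.
\]
The minimum exists since $D$ is lower semicontinuous. The function $D$ is the modulus of the angular derivative of $f_1$, or the group delay of this filter. Finally, let
\[
U(p)=\frac2\pi\arctan\Bigl(\cot\frac\Omega2\,\tanh\frac p2\Bigr),\qquad
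J_\Omega(\tau)=\sup_{p>0}\,[U(p)-\tau p],\qquad \tau_\Omega=\frac1\pi\cot\frac\Omega2 .
\]
We have
\begin{equation}\label{Up}
U'(p)=\frac{\sin\Omega}{\pi(\cosh p-\cos\Omega)}.
\end{equation}
Hence $J_\Omega(0)=\mu$, and $J_\Omega(\tau)=0$ for $\tau\ge\tau_\Omega$. For $0<\tau<\tau_\Omega$, the supremum is attained at
\[
p(\tau)=\operatorname{arccosh}\Bigl(\cos\Omega+\frac{\sin\Omega}{\pi\tau}\Bigr).
\]

\begin{proposition}\label{P1}
\begin{enumerate}
\item The function $J$ is continuous and non-increasing, $J(0+)=\mu$, and $J(+\infty)=0$.
\item $J(\tau)>0$ if and only if $\tau<\tau_*$.
\item $J\ge J_\Omega$ and $\tau_*\ge\tau_\Omega$, with equalities in the low-pass case.
\end{enumerate}
\end{proposition}

\section{The main results}
For $y\in\ell_2^+$ and $x\in\ell_2^-$, let
\[
Ay=P(\Ind_Ey),\qquad a(x)=P(\Ind_Ex),\qquad B=I-A.
\]
In the time domain, multiplication by $\Ind_E$ is convolution with $h$, so $A$ and $a$ are the operators of \cite{D1} in the low-pass case. For $\rho\ge0$, we consider the problem
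\begin{equation}\label{min}
\text{Minimize}\quad\sum_{t\le0}|v(t)-x(t)|^2+\rho\|v\|^2\quad\text{over}\quad v\in\BL,
\end{equation}
and the equation
\begin{equation}\label{eq}
(1+\rho)y=Ay+a(x),\qquad y\in\ell_2^+.
\end{equation}

\subsection{Existence and uniqueness without regularization}
\begin{theorem}\label{Th1}
Let $\rho=0$ and $x\in\ell_2^-$. Each of (\ref{min}) and (\ref{eq}) has a solution if and only if $x$ is the trace of some $v\in\BL$. The solutions are then unique and equal to $v$ and $Pv$, respectively. These traces form a dense subspace of the first category in $\ell_2^-$, which contains no non-zero finitely supported sequence.
\end{theorem}

Thus Lemma 1 and Theorem 1 of \cite{D1} fail, for instance, for the unit impulse. The proof there applies the bounded inverse theorem to a map onto the space of traces, and this space is not complete. The conclusions of Theorem 2 of \cite{D1} for $\rho>0$ remain valid.

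\subsection{Regularized setting}
From now on, $\rho>0$,
\[
s=\tfrac12\log(1+\rho^{-1}),
\]
and $F=F_s$ is the operator of multiplication by $f_s$ in $\ell_2^+$. Since $0\le A\le I$, equation (\ref{eq}) has a unique solution $y_\rho$. For $1\le L\le\infty$, let $C(\rho,L)$ be the least constant such that
\[
\Bigl(\sum_{t=1}^L|y_\rho(t)|^2\Bigr)^{1/2}\le C(\rho,L)\,\|x\|\qquad\text{for all }x\in\ell_2^-.
\]

\begin{theorem}\label{Th2}
Problem (\ref{min}) has a unique solution $\widehat x_\rho$, and $P\widehat x_\rho=y_\rho=-f_sP(f_{-s}x)$. In the time domain,
\begin{equation}\label{AR}
y_\rho(t)=-e^{-s\mu}\sum_{k\ge1}c_k(-s)\,(x+y_\rho)(t-k),\qquad t\ge1.
\end{equation}
Furthermore,
\begin{equation}\label{Cinf}
C(\rho,\infty)=\frac1{2\sqrt{\rho(1+\rho)}},
\end{equation}
and, for finite $L$,
\begin{equation}\label{CL}
\rho\,[1+C(\rho,L)^2]=\|P_LF(\rho I+B)F^*P_L\|.
\end{equation}
\end{theorem}

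\subsection{The best constant on a finite horizon}
To estimate the norm in (\ref{CL}), we use the quantities
\[
\kappa=\kappa(s,L)=\|P_LF_s\|,\qquad\sigma=\sigma(s,L)=\|P_Lf_s\|=\Bigl(\sum_{k<L}|c_k(s)|^2\Bigr)^{1/2}.
\]

\begin{lemma}\label{L1}
\begin{enumerate}
\item $e^{-s\mu}\le\sigma\le\kappa\le e^{-sJ_\Omega((L-1)/s)}\le1$.
\item Both $\log\sigma$ and $\log\kappa$ are non-decreasing in $L$ and $1$-Lipschitz in $s$.
\item $\mu\sigma^2/4\le\rho\,[1+C(\rho,L)^2]\le(1+\rho)\kappa^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L2}
We have $\kappa\le2Le^{-sJ(L/s)}$. As $s\to\infty$, both $\log\sigma$ and $\log\kappa$ are equal to $-sJ(L/s)+o(s)$, uniformly in $L\ge1$.
\end{lemma}

\begin{lemma}\label{L3}
Let $s\to\infty$ and $L/s\to\tau\in(0,\infty)$.
\begin{enumerate}
\item If $m\{D=\tau\}=0$, then $\|P_L(f_s\varphi)\|^2\to\int_{E_\tau}|\varphi|^2dm$ for every $\varphi\in\ell_2^+$.
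\item If $m\{D=\tau\}=0$, then $\operatorname{tr}(P_LFBF^*P_L)\to\frac12\int_{E_\tau}D\,dm$.
\item If $\tau>\tau_*$, then $\kappa\to1$.
\end{enumerate}
\end{lemma}

The condition $m\{D=\tau\}=0$ excludes at most countably many $\tau$. Let $K_\tau:L_2(G)\to L_2(E_\tau)$ be the Cauchy operator
\[
(K_\tau\varphi)(\zeta)=\int_G\frac{\varphi(\xi)}{1-\zeta\bar\xi}\,dm(\xi).
\]
Its Hilbert--Schmidt norm satisfies $\|K_\tau\|_{HS}^2=\frac12\int_{E_\tau}D\,dm\le\tau/2$. In particular, $K_\tau=0$ if and only if $m(E_\tau)=0$.

The following theorem is our main result.

\begin{theorem}\label{Th3}
For any measurable gap with $0<\mu<1$, the following holds.
\begin{enumerate}
\item For all $\rho>0$ and all integers $L\ge1$,
\[
C(\rho,L)\le\sqrt{1+\rho^{-1}}\ \min\bigl\{2Le^{-sJ(L/s)},\ e^{-sJ_\Omega((L-1)/s)}\bigr\}.
\]
\item The exponent $J$ is exact on every horizon:
\[
\sup_{1\le L<\infty}\Bigl|\frac{\log C(\rho,L)}s-1+J(L/s)\Bigr|\to0\quad\text{as }\rho\to0.
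\]
\item If $\rho\to0$, $L/s\to\tau\in(0,\infty)$, and $m\{D=\tau\}=0$, then $\sqrt\rho\,C(\rho,L)\to\|K_\tau\|$.
\end{enumerate}
\end{theorem}

\subsection{The low-pass case}
Let $\Ai$ be the Airy function, and let $\beta=\tau_\Omega/(2-2\cos\Omega)$. The sign $\sim$ means that the ratio of the two sides tends to one.

\begin{theorem}\label{Th4}
Consider the low-pass case with a fixed $\Omega$, and let $\rho\to0$.
\begin{enumerate}
\item If $L$ is fixed, then
\[
C(\rho,L)\sim\frac{\sqrt\mu}{(L-1)!}\Bigl(\frac{\sin\Omega}\pi\log\frac1\rho\Bigr)^{L-1}\rho^{-\Omega/(2\pi)}.
\]
\item If $L/s\to\tau\in(0,\tau_\Omega)$, then, with $p=p(\tau)$,
\[
\rho\,C(\rho,L)^2\sim\frac{U(p)}{8\pi s\,|U''(p)|\sinh^2p}\ e^{-2sJ_\Omega(L/s)}.
\]
\item If $(L-\tau_\Omega s)/(\beta s)^{1/3}\to\theta\in\mathbb R$, then
\[
\rho\,C(\rho,L)^2\sim\frac{\tau_\Omega}{2(\beta s)^{1/3}}\int_{-\theta}^\infty\Ai(t)^2dt.
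\]
\item If $L/s\to\tau\in(\tau_\Omega,\infty)$, then $\sqrt\rho\,C(\rho,L)\to\|K_\tau\|>0$. Here $E_\tau$ is the arc where $\cos\omega>\cos\Omega+\sin\Omega/(\pi\tau)$. If $L/s\to\infty$, then $\sqrt\rho\,C(\rho,L)\to1/2$.
\end{enumerate}
\end{theorem}

\section{Numerical stability and optimality}
By linearity, an input error $\eta\in\ell_2^-$ changes $P_Ly_\rho$ by at most $C(\rho,L)\|\eta\|$, and no smaller factor is possible. This covers truncation of the input. For a finitely supported input, (\ref{rec}) and (\ref{AR}) produce $y_\rho(1),\dots,y_\rho(L)$ exactly in finitely many operations. Hence the matrix $A$ need not be truncated, and the corresponding error term of \cite[Theorem 3]{D1} does not arise.

Let us now consider accuracy. Suppose that we observe $x=v-Pv+\eta$, where
\[
v\in\BL,\qquad\|v\|\le1,\qquad\eta\in\ell_2^-,\qquad\|\eta\|\le\eps<1.
\]
A \emph{method} is any mapping $\mathcal M:\ell_2^-\to\ell_2^+$, linear or not. The minimax errors for a window and for a single value are
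\[
\EE(\eps,L)=\inf_{\mathcal M}\sup_{v,\eta}\|P_L(v-\mathcal Mx)\|,\qquad
\EE_1(\eps,L)=\inf_{\mathcal M}\sup_{v,\eta}|v(L)-(\mathcal Mx)(L)|.
\]
The zero forecast gives $\EE\le1$. Let $\lambda=\log(1/\eps)$, and let $\mathcal A_\theta$ be the integral operator in $L_2(0,\infty)$ with the kernel $\Ai(t+t'-\theta)$.

\begin{theorem}\label{Th5}
For $\rho=\eps^2$ and every $L$, the method $x\mapsto y_\rho$ attains both minimax errors within the factor $\sqrt2$. As $\eps\to0$, the following holds.
\begin{enumerate}
\item Both $\EE(\eps,L)$ and $\EE_1(\eps,L)$ are equal to $\eps^{J(L/\lambda)+o(1)}$, uniformly in $L\ge1$.
\item Let $L/\lambda\to\tau\in(0,\infty)$. Then $\EE\to0$ if $\tau<\tau_*$, and $\EE\to1$ if $\tau>\tau_*$. If $m\{D=\tau\}=0$, then $\EE_1^2\to m(E_\tau)$.
\item In the low-pass case, if $(L-\tau_\Omega\lambda)/(\beta\lambda)^{1/3}\to\theta\in\mathbb R$, then $\EE\to\|\mathcal A_\theta\|$.
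\end{enumerate}
\end{theorem}

Thus $\tau_*\log(1/\eps)$ is the critical length of a forecast window. By Proposition \ref{P1}(iii), the low-pass band has the least $\tau_*$ among the bands of the same measure.

\section{Proofs}
\emph{Proof of Proposition \ref{P1}.}
The Poisson kernel at radius $e^{-p}$ and angular distance $\omega$ is
\[
\frac{\sinh p}{\cosh p-\cos\omega}=\sum_{n\in\mathbb Z}\frac{2p}{p^2+(\omega+2\pi n)^2}.
\]
Divided by $p$, it increases to $1/(1-\cos\omega)$ as $p\downarrow0$. Hence
\begin{equation}\label{mono}
u(e^{-p}\zeta)/p\ \uparrow\ D(\zeta)\quad\text{as }p\downarrow0,\qquad\zeta\in\T.
\end{equation}
An admissible set meets every circle $|z|=e^{-p}$, $p>0$, so
\begin{equation}\label{circ}
J(\tau)\ge\min_{\zeta\in\T}u(e^{-p}\zeta)-\tau p.
\end{equation}

Let us prove (i). Monotonicity is clear. Since $0<u<1$, the ratio $J(\tau)/\tau$ is a $1$-Lipschitz function of $1/\tau$, which gives continuity. By (\ref{circ}), $J\ge0$ and $J(0+)\ge u(0)=\mu$. For $\delta>0$, the component of $\{u<\mu+\delta\}$ containing $0$ is admissible, by the minimum principle. Hence $J\le\mu$. Next, take $\zeta$ with $u(r\zeta)\to0$ as $r\uparrow1$, and $r_0\in(0,1)$ with $u(r\zeta)\le\delta$ for $r\ge r_0$. The radius to $\zeta$ gives $J(\tau)\le\max(\delta,1+\tau\log r_0)$. Hence $J(+\infty)=0$.

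Let us prove (ii). If $D(\zeta)\le\tau$ for some $\zeta$, then the radius to $\zeta$ gives $J(\tau)\le0$, by (\ref{mono}). If $\tau<\tau_*$, then the open sets $\{\zeta:u(e^{-p}\zeta)>\tau p\}$ increase as $p\downarrow0$ and cover $\T$. By compactness, one of them is $\T$, and (\ref{circ}) gives $J(\tau)>0$.

Let us prove (iii). In the low-pass case, $\psi(e^{-p})=U(p)$: both sides tend to $\mu$ as $p\to\infty$, and the derivative $\frac2\pi\sum_{k\ge1}e^{-kp}\sin(k\Omega)$ of the left side equals (\ref{Up}). The Poisson kernel decreases with the angular distance. Therefore, among the sets of measure $\mu$, its integral is least over the arc opposite to $\zeta$. For every gap, this gives
\begin{equation}\label{bath}
u(e^{-p}\zeta)\ge U(p).
\end{equation}
The inequalities in (iii) follow from (\ref{mono})--(\ref{bath}). In the low-pass case, $Z=[0,1)$ and $\zeta=1$ give equalities. $\Box$

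\medskip
\emph{Proof of Theorem \ref{Th1}.}
Since $Px=0$, equation (\ref{eq}) can be written, for any $\rho\ge0$, as
\begin{equation}\label{WH}
P\bigl[(\rho+\Ind_G)(x+y)\bigr]=0.
\end{equation}
For $\rho=0$, this says that the sequence $\Ind_G(x+y)$ vanishes for $t\ge1$. As a function, it vanishes on $E$. By (U), the equation is equivalent to $x+y\in\BL$, and such $y$ is unique.

If an element of $\ell_2^-$ is orthogonal to all traces of band-limited sequences, then it vanishes on $E$, and it is zero by (U). Hence the traces are dense. The infimum in (\ref{min}) is therefore zero, and it is attained exactly when $x$ is a trace. If a trace is finitely supported, then its band-limited extension vanishes on a half-line and is zero. Thus the traces form the range of a bounded operator on $\BL$ that is not onto. By the open mapping theorem, this range is of the first category. $\Box$

\medskip
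\emph{Proof of Theorem \ref{Th2}.}
Let $S_\pm:\BL\to\ell_2^\pm$ be the restrictions to the future and to the past. Their adjoints act as multiplication by $\Ind_E$, so $S_+S_+^*=A$ and $S_+S_-^*=a$. Put
\[
Q=\rho I+S_-^*S_-=(1+\rho)I-S_+^*S_+.
\]
Since $Q\ge\rho I$, problem (\ref{min}) has the unique solution $\widehat x_\rho=Q^{-1}S_-^*x$. We have $S_+Q=(\rho I+B)S_+$, and hence
\begin{equation}\label{inter}
S_+Q^{-1}=(\rho I+B)^{-1}S_+.
\end{equation}
This gives $S_+\widehat x_\rho=y_\rho$.

The functions $f_{\pm s}$ are bounded and analytic, and $\rho+\Ind_G=\rho|f_{-s}|^2$ a.e. Therefore
\begin{equation}\label{fact}
\rho I+B=\rho(F^{-1})^*F^{-1},\qquad\rho(\rho I+B)^{-1}=FF^*.
\end{equation}
Multiplication by $\bar f_{-s}$ preserves $\ell_2^-$, so (\ref{WH}) reads $(F^{-1})^*P[f_{-s}(x+y)]=0$. This is equivalent to $P[f_{-s}(x+y)]=0$. Written in coordinates, this is (\ref{AR}); solved for $y$, it is $y_\rho=-f_sP(f_{-s}x)$.

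Let $T:x\mapsto y_\rho$. By the last formula,
\[
TT^*=FPf_{-s}(I-P)\bar f_{-s}F^*=\rho^{-1}F(\rho I+B)F^*-I.
\]
Since $C(\rho,L)^2=\|P_LTT^*P_L\|$, this proves (\ref{CL}).

Further, $aa^*=A-A^2$, so $TT^*=B(I-B)(\rho I+B)^{-2}$. By the Hartman--Wintner theorem \cite{HW}, the spectrum of a Toeplitz operator with a bounded real symbol is the interval between the essential infimum and supremum of the symbol. Thus the spectrum of $B$ is $[0,1]$. The maximum of $b(1-b)/(\rho+b)^2$ on $[0,1]$ is attained at $b=\rho/(1+2\rho)$ and equals $1/(4\rho(1+\rho))$. This proves (\ref{Cinf}). $\Box$

\medskip
\emph{Proof of Lemma \ref{L1}.}
Clearly, $c_0\le\sigma\le\kappa$. For $\varphi\in\ell_2^+$ and $p>0$, Parseval's identity and (\ref{bath}) give
\[
\|P_L(f_s\varphi)\|\le e^{(L-1)p}\|(f_s\varphi)(e^{-p}\,\cdot)\|\le e^{(L-1)p-sU(p)}\|\varphi\|.
\]
This proves (i). In (ii), monotonicity is clear. The Lipschitz property follows from $P_LF_{s'}=P_LF_{s'-s}P_LF_s$ and $\|F_{s'-s}\|\le e^{|s'-s|}$.

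The upper bound in (iii) follows from (\ref{CL}) and $B\le I$. For the lower bound, regard $L_2(G)$ as a subspace of $L_2(\T)$, and let $X:L_2(G)\to\ell_2^+$ be the restriction of $P_LFP$. Then $XX^*=P_LFBF^*P_L$, and (\ref{CL}) gives
\begin{equation}\label{X}
\|X\|^2\le\rho\,[1+C(\rho,L)^2]\le\|X\|^2+\rho\kappa^2.
\end{equation}
The function $q=P\Ind_G=(\psi+\mu)/2$ has $\re q\ge\mu/2$, so $|1/q|\le2/\mu$ in $\DD$. Therefore
\[
\sigma=\|P_L[q^{-1}P_L(f_sq)]\|\le\frac2\mu\|X\Ind_G\|\le\frac2{\sqrt\mu}\|X\|.
\]
This completes the proof. $\Box$

\medskip
\emph{Proof of Lemma \ref{L2}.}
Fix $\tau>0$. Until the last step, we take $s=L/\tau$. Put
\[
\Phi(z)=ze^{\psi(z)/\tau},\qquad R=e^{J(\tau)/\tau}=\inf_{Z\ \rm admissible}\sup_Z|\Phi|.
\]
Then $z^{-L}f_s=\Phi^{-L}$ and $R^{-L}=e^{-sJ(\tau)}$.

\emph{Step 1: inversion.} For $0<r<R$, the component of $\{|\Phi|<r\}$ containing $0$ is not admissible, so it is relatively compact in $\DD$. Hence $\Phi$ maps it properly onto $\{|w|<r\}$. This map has degree one, since the only zero of $\Phi$ is the simple zero at $0$. The inverses for different $r$ agree and define an injective analytic function
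\[
g:\{|w|<R\}\to\DD,\qquad g(0)=0,\qquad\Phi(g(w))=w.
\]
The substitution $z=g(w)$ in Cauchy's formula gives
\begin{equation}\label{Lag}
c_{L-1-n}(s)=\frac1{2\pi i}\oint z^n\Phi(z)^{-L}dz=[w^{L-1}]\,g^ng',\qquad n\ge0.
\end{equation}

\emph{Step 2: the upper bound.} Reversing the order of the first $L$ rows of $P_LF$, we obtain the Hankel matrix
\begin{equation}\label{H}
H=\{c_{L-1-j-k}(s)\}_{j,k\ge0},\qquad\|H\|=\kappa.
\end{equation}
The matrix $\{g^{j+k}\}_{j,k\ge0}$ has the norm $1/(1-|g|^2)$. By (\ref{Lag}), Cauchy's formula, and the Schwarz--Pick inequality,
\[
\kappa\le r^{1-L}\max_{|w|=r}\frac{|g'(w)|}{1-|g(w)|^2}\le\frac{r^{1-L}R}{R^2-r^2}.
\]
Take $r^2=R^2(1-1/L)$, or let $r\to0$ if $L=1$. We get $\kappa\le\sqrt e\,LR^{-L}$. Since $\tau$ is arbitrary, the first assertion follows.

\emph{Step 3: the lower bound.} We show that
\begin{equation}\label{low}
\liminf_{L\to\infty}\sigma(L/\tau,L)^{1/L}\ge1/R.
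\end{equation}
Suppose first that $\sup|g|=1$. Let $0<|w_0|<R$ and $z_0=g(w_0)$. Since $g$ is injective, the function $g'(w)/(z_0-g(w))-1/(w_0-w)$ is analytic for $|w|<R$. By (\ref{Lag}),
\[
\sum_{n=0}^{L-1}c_{L-1-n}(s)z_0^{-n-1}=[w^{L-1}]\frac{g'}{z_0-g}=w_0^{-L}(1+o(1)).
\]
The modulus of the left side is at most $\sigma\sqrt L\,|z_0|^{-L}$. Hence the lower limit in (\ref{low}) is at least $|z_0|/R$, and $|z_0|$ can be taken arbitrarily close to $1$.

Suppose now that $\sup|g|<1$. The cluster set of $g$ at a point $w$ with $|w|=R$ is connected and lies in the discrete set $\Phi^{-1}(w)$, so it is a single point. Hence $g$ extends continuously to the closed disc. The extension is injective, since $\Phi(g(w))=w$. At boundary points where $\Phi'(g(w))\ne0$, the local inverse of $\Phi$ continues $g$ analytically.

This cannot be the case at all boundary points. Otherwise, $g$ would continue to a neighbourhood of a disc $|w|\le r$ with $r>R$, with values in $\DD$ and with $\Phi(g(w))=w$. Every admissible set would meet the boundary of $g(\{|w|<r\})$, where $|\Phi|=r$. This contradicts the definition of $R$.

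Let $w_1,\dots,w_N$ be the boundary points for which $z_j=g(w_j)$ is a critical point of $\Phi$. The points $z_j$ are distinct and lie in a compact subset of $\DD$, so $1\le N<\infty$. Let $n_j\ge2$ be the order of the zero of $\Phi-w_j$ at $z_j$. Near $z_j$, the function $1-\Phi/w_j$ is the $n_j$th power of a conformal coordinate. Therefore $g(w)-z_j$ is a convergent power series in $(1-w/w_j)^{1/n_j}$ with a non-zero linear term. In particular, $g$ continues to a disc of radius greater than $R$, slit along the rays $\{tw_j:t\ge1\}$.

We use the transfer theorem \cite[Theorem VI.5]{FS} in the following form. Let $\varphi$ be analytic in such a slit disc, and let $\varphi(w)=b_j(1-w/w_j)^\alpha+O(|w-w_j|^{\alpha'})$ near each $w_j$, where $0<\alpha<1$ and $\alpha'>\alpha$. Then
\[
[w^L]\varphi=\frac{L^{-1-\alpha}}{\Gamma(-\alpha)}\Bigl(\sum_jb_jw_j^{-L}+o(R^{-L})\Bigr).
\]
To exclude cancellation in this sum, we take
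\[
\varphi(w)=q(g(w)),\qquad q(z)=(z-z_1)\prod_{j\ge2}(z-z_j)^{n_j}.
\]
Then $\varphi(w)=O(|w-w_j|)$ near $w_j$ for $j\ge2$. The hypothesis holds with $\alpha=1/n_1$, $\alpha'=2/n_1\le1$, $b_1\ne0$, and $b_j=0$ for $j\ge2$. On the other hand, (\ref{Lag}) and the Cauchy--Schwarz inequality give
\[
L\,\bigl|[w^L]\varphi\bigr|=\bigl|[w^{L-1}]\,q'(g)g'\bigr|\le\|q'\|\,\sigma.
\]
Hence $\sigma\ge{\rm const}\cdot L^{-1/2}R^{-L}$ for large $L$, with a positive constant. This proves (\ref{low}).

\emph{Step 4: uniformity.} It suffices to consider sequences with $s\to\infty$ and $L/s\to\tau\in[0,\infty]$. If $0<\tau<\infty$, then replacing $s$ by $L/\tau$ changes $\log\sigma$ and $\log\kappa$ by $o(s)$, by Lemma \ref{L1}(ii). The assertion follows from Steps 2 and 3 and the continuity of $J$.

In the remaining cases, we use that $-s^{-1}\log\sigma$ and $-s^{-1}\log\kappa$ lie in $[0,\mu]$ and are non-increasing in $L$. Compare $L$ with $\lceil\tau's\rceil$ for a fixed $\tau'>0$. All limit points of these two quantities lie in $[J(\tau'),\mu]$ if $\tau=0$, and in $[0,J(\tau')]$ if $\tau=\infty$. Since $\tau'$ is arbitrary, Proposition \ref{P1}(i) completes the proof. $\Box$

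\medskip
\emph{Proof of Lemma \ref{L3}.}
For $p>0$, put $r=e^{-p/s}$. We use the continuity theorem for Laplace transforms \cite[Section XIII.1, Theorem 2a]{Fe} as follows. Let $b_k=b_k(s)\ge0$, and let $\nu$ be a positive measure on $[0,\infty)$ such that
\[
\sum_{k\ge0}b_kr^{2k}\to\int e^{-2pt}d\nu(t)<\infty\qquad\text{for all }p>0.
\]
If $\nu(\{\tau\})=0$, then $\sum_{k<L}b_k\to\nu([0,\tau))$.

For (i), take $b_k=|[z^k](f_s\varphi)|^2$. By (\ref{mono}), $su(r\zeta)\to pD(\zeta)$. Also, $\varphi(r\,\cdot)\to\varphi$ in $L_2(\T)$. Hence
\begin{equation}\label{Lap}
\sum_kb_kr^{2k}=\int_\T e^{-2su(r\zeta)}|\varphi(r\zeta)|^2dm(\zeta)\to\int_{\{D<\infty\}}e^{-2pD}|\varphi|^2dm.
\end{equation}
This proves (i), with $\nu$ the image of $|\varphi|^2dm$ under $D$.

Let us prove (ii). On the first $L$ coordinates, $P_LF=\exp(-s\Psi)$, where $\Psi$ is the lower triangular Toeplitz matrix of the coefficients of $\psi$. Since $\Psi+\Psi^*=2P_LBP_L$, we have
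\begin{equation}\label{der}
XX^*=P_LFBF^*P_L=-\tfrac12\,\partial_s(P_LFF^*P_L).
\end{equation}
Thus the diagonal entries of the non-negative operator $FBF^*$ are $b_k=\re\sum_{j\le k}\bar c_j\,[z^j](\psi f_s)$, $k\ge0$. By Parseval's identity,
\[
\sum_kb_kr^{2k}=\frac1{s(1-r^2)}\int_\T su(r\zeta)\,e^{-2su(r\zeta)}dm(\zeta)\to\frac12\int_{\{D<\infty\}}De^{-2pD}dm.
\]
Here we used $s(1-r^2)\to2p$ and the boundedness of $te^{-2t}$ on $[0,\infty)$. This proves (ii).

Let us prove (iii). Let $D(\zeta_0)=\tau_*$, $M>0$, and $\alpha=e^{-M/s}$. We use the identity in (\ref{Lap}) for the unit vectors
\[
\varphi_s(z)=\frac{\sqrt{1-\alpha^2}}{1-\alpha\bar\zeta_0z},
\]
and substitute $\zeta=\zeta_0e^{it/s}$, $|t|\le\pi s$. The density of $|\varphi_s(r\zeta)|^2dm$ with respect to $dt$ tends pointwise to $M/[\pi((M+p)^2+t^2)]$. Its total mass $(1-\alpha^2)/(1-\alpha^2r^2)$ tends to $M/(M+p)$, the integral of this limit. By Scheff\'e's lemma, the densities converge in $L_1$.

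For fixed $t$, the point $z=r\zeta$ tends to $\zeta_0$ non-tangentially. Hence $|\xi-\zeta_0|\le{\rm const}\cdot|\xi-z|$ for all $\xi\in\T$, and dominated convergence gives
\[
su(z)=s(1-r^2)\int_G\frac{dm(\xi)}{|\xi-z|^2}\to p\tau_*.
\]
The Laplace transforms therefore tend to $e^{-2p\tau_*}M/(M+p)$. This corresponds to $d\nu=2Me^{-2M(t-\tau_*)}dt$ on $(\tau_*,\infty)$. It follows that
\[
\liminf\kappa^2\ge\lim\|P_L(f_s\varphi_s)\|^2=1-e^{-2M(\tau-\tau_*)}.
\]
It remains to let $M\to\infty$. $\Box$

\medskip
\emph{Proof of Theorem \ref{Th3}.}
Statement (i) follows from Lemmas \ref{L1} and \ref{L2}. Since $\sigma\ge e^{-s\mu}$, $\mu<1$, and $\rho\sim e^{-2s}$, Lemma \ref{L1}(iii) shows that $C(\rho,L)\to\infty$ uniformly in $L$. The same lemma then gives
\[
s+\log\sigma-O(1)\le\log C(\rho,L)\le s+\log\kappa,
\]
and (ii) follows from Lemma \ref{L2}.

Let us prove (iii). For $\varphi\in L_2(G)$, we have $(P\varphi)(r\zeta)=\int_G\varphi(\xi)(1-r\zeta\bar\xi)^{-1}dm(\xi)$ and $|1-r\zeta\bar\xi|\ge|\xi-\zeta|/2$. If $D(\zeta)<\infty$, dominated convergence applies as $r\uparrow1$. Hence $P\varphi=K_\tau\varphi$ a.e.\ on $E_\tau$. Lemma \ref{L3} now gives
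\[
\|X\varphi\|\to\|K_\tau\varphi\|\quad\text{for all }\varphi\in L_2(G),\qquad\|X\|_{HS}\to\|K_\tau\|_{HS}.
\]
We finish with a standard argument for trace ideals; cf.\ \cite[Chapter 2]{Si}. Let $\Pi$ be an orthogonal projection of finite rank in $L_2(G)$. By polarization, $\Pi X^*X\Pi\to\Pi K_\tau^*K_\tau\Pi$. Hence $\|X\Pi\|\to\|K_\tau\Pi\|$, and
\[
\|X(I-\Pi)\|_{HS}^2=\|X\|_{HS}^2-\|X\Pi\|_{HS}^2\to\|K_\tau(I-\Pi)\|_{HS}^2.
\]
The last value can be made arbitrarily small by the choice of $\Pi$. Therefore $\|X\|\to\|K_\tau\|$, and (\ref{X}) completes the proof. $\Box$

\medskip
\emph{Proof of Theorem \ref{Th4}.}
By (\ref{X}) and $C(\rho,L)\to\infty$, we have $\rho\,C(\rho,L)^2\sim\|X\|^2$ whenever $\rho\kappa^2=o(\|X\|^2)$. In cases (i)--(iii), the estimates below give $\kappa^2=O(s^{1/3}\|X\|^2)$, so it suffices to find $\|X\|^2$.

Let us prove (i). By (\ref{rec}), $c_k(s)\sim e^{-s\mu}(2sh(1))^k/k!$ for fixed $k$, where $h(1)=\pi^{-1}\sin\Omega$. Thus $P_LF/c_{L-1}$ tends to the matrix whose only non-zero entry is $1$ in the position $(L,1)$. The first diagonal entry of $B$ is $\mu$. Hence $\|X\|^2\sim\mu c_{L-1}^2$, which gives (i).

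For (ii) and (iii), put $\dot c_k=-\partial_sc_k$ and $\dot H=-\partial_sH$, with $H$ from (\ref{H}). The matrices $H$ and $\dot H$ are real and symmetric, so (\ref{der}) gives
\begin{equation}\label{HH}
\|X\|^2=\tfrac12\|\dot HH+H\dot H\|.
\end{equation}
Extend $U$ to $\re q>0$ by $U(q)=\psi(e^{-q})$. For all $p>0$ and all integers $k$,
\begin{equation}\label{int}
c_k=\frac1{2\pi}\int_{-\pi}^\pi e^{-sU(q)+kq}d\omega,\qquad
\dot c_k=\frac1{2\pi}\int_{-\pi}^\pi U(q)e^{-sU(q)+kq}d\omega,\qquad q=p+i\omega.
\end{equation}
By (\ref{Up}),
\[
\partial_\omega\re U(q)=\frac{\sin\Omega\,\sinh p\,\sin\omega}{\pi|\cosh q-\cos\Omega|^2},\qquad|\cosh q-\cos\Omega|\le1+\cosh p.
\]
Hence, for any $p_1>0$, there is $\delta>0$ such that
\begin{equation}\label{gauss}
\re U(p+i\omega)\ge U(p)+\delta p\,\omega^2,\qquad0<p\le p_1,\quad|\omega|\le\pi.
\end{equation}

Let us prove (ii). Use (\ref{int}) on the line $\re q=p_s=p(L/s)$. Then $U'(p_s)=L/s$ and $p_s\to p=p(\tau)$. For $k=L-j$ and $\omega=t/\sqrt s$, with $j$ and $t$ fixed, the exponent is
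\[
-sJ_\Omega(L/s)-jp-|U''(p)|t^2/2+o(1).
\]
Put $\Lambda=e^{-sJ_\Omega(L/s)}(2\pi s|U''(p)|)^{-1/2}$. By (\ref{gauss}) and dominated convergence,
\[
c_{L-j}/\Lambda\to e^{-jp},\qquad\dot c_{L-j}/\Lambda\to U(p)e^{-jp}.
\]
Also by (\ref{gauss}), both ratios are bounded by ${\rm const}\cdot e^{-jp/2}$ for all $j\ge1$ and large $s$. Therefore $H/\Lambda\to H_0$ and $\dot H/\Lambda\to U(p)H_0$ in the Hilbert--Schmidt norm, where
\[
H_0=\{e^{-(j+k+1)p}\}_{j,k\ge0},\qquad\|H_0\|=\frac1{2\sinh p}.
\]
By (\ref{HH}), $\|X\|^2\sim U(p)\Lambda^2/(4\sinh^2p)$. This proves (ii).

Let us prove (iii). By (\ref{Up}), $U$ is analytic near $0$, and $U(q)=\tau_\Omega q-\beta q^3/3+O(|q|^5)$. Put $\gamma=(\beta s)^{1/3}$ and $k=\tau_\Omega s-\alpha\gamma$. Taking $p=1/\gamma$ in (\ref{int}), we get
\[
\gamma c_k=\frac1{2\pi}\int_{-\pi\gamma}^{\pi\gamma}\exp\bigl(-s[U(w/\gamma)-\tau_\Omega w/\gamma]-\alpha w\bigr)dt,\qquad w=1+it.
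\]
The first term of the exponent tends to $w^3/3$ pointwise. By (\ref{gauss}), the modulus of the integrand is at most ${\rm const}\cdot e^{-\alpha-\delta t^2/\beta}$.

The integral for $\gamma^2\dot c_k$ has the additional factor $\gamma U(w/\gamma)$, which tends to $\tau_\Omega w$. This factor is $O(|w|^2)$ uniformly. Indeed, it is $O(|w|)$ when $w/\gamma$ lies in a small fixed disc about $0$. Outside this disc, $\gamma=O(|w|)$, and the bound $|\psi(z)|\le(1+|z|)/(1-|z|)$ gives $U(w/\gamma)=O(\gamma)$.

Recall that $\Ai(\alpha)=\frac1{2\pi}\int_{\mathbb R}e^{w^3/3-\alpha w}dt$. By dominated convergence,
\[
\gamma c_k\to\Ai(\alpha_0),\qquad\gamma^2\dot c_k\to-\tau_\Omega\Ai'(\alpha_0)\qquad\text{if }\alpha\to\alpha_0.
\]
Both quantities are bounded by ${\rm const}\cdot e^{-\alpha}$ for all $k$.

Identify the $j$th coordinate vector with $\sqrt\gamma\,\Ind_{[j/\gamma,(j+1)/\gamma)}\in L_2(0,\infty)$. Then $H$ has the kernel $\gamma c_k$ with $k=L-1-\lfloor\gamma t\rfloor-\lfloor\gamma t'\rfloor$. For this $k$, we have $\alpha=t+t'-\theta+o(1)$ uniformly. Hence, in the Hilbert--Schmidt norm,
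\begin{equation}\label{Airy}
H\to\mathcal A_\theta,\qquad\gamma\dot H\to-\tau_\Omega\mathcal A_\theta',
\end{equation}
where $\mathcal A_\theta'$ has the kernel $\Ai'(t+t'-\theta)$. The kernel of $\mathcal A_\theta'\mathcal A_\theta+\mathcal A_\theta\mathcal A_\theta'$ is
\[
\int_0^\infty\partial_b\bigl[\Ai(t+b-\theta)\Ai(t'+b-\theta)\bigr]db=-\Ai(t-\theta)\Ai(t'-\theta);
\]
cf.\ \cite{TW}. This operator has rank one and the norm $\int_{-\theta}^\infty\Ai(t)^2dt$. Now (\ref{HH}) proves (iii).

Let us prove (iv). Direct integration gives
\[
D(e^{i\omega})=\frac{\sin\Omega}{\pi(\cos\omega-\cos\Omega)}\quad\text{for }|\omega|<\Omega,
\]
and $D=\infty$ elsewhere. All finite level sets are null, so the first assertion follows from Theorem \ref{Th3}(iii). As $\tau\to\infty$, the arcs $E_\tau$ exhaust the interior of $E$. Therefore
\[
\|K_\tau\|\uparrow\|\Ind_EP\Ind_G\|=\|A^{1/2}B^{1/2}\|=1/2.
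\]
The second assertion follows from this, the monotonicity of $C(\rho,L)$ in $L$, and (\ref{Cinf}). $\Box$

\medskip
\emph{Proof of Theorem \ref{Th5}.}
We begin with Miller's argument \cite{M}. Let $\Delta(\rho)=\rho\|P_LS_+Q^{-1/2}\|^2$. By (\ref{inter}) and (\ref{fact}),
\[
\rho S_+Q^{-1}S_+^*=\rho(\rho I+B)^{-1}A=(1+\rho)FF^*-\rho I.
\]
Hence $\Delta(\rho)=(1+\rho)\kappa^2-\rho$. Since $\kappa\ge e^{-s\mu}$ and $\mu<1$, we have $\Delta(\rho)\sim\kappa^2$ as $\rho\to0$, uniformly in $L$.

For the data $x=S_-v+\eta$, we have $Q(v-\widehat x_\rho)=\rho v-S_-^*\eta$. For every $\varphi\in\BL$,
\[
|(Q(v-\widehat x_\rho),\varphi)|\le\rho\|\varphi\|+\eps\|S_-\varphi\|\le(\rho+\eps^2)^{1/2}\|Q^{1/2}\varphi\|.
\]
Thus $\|Q^{1/2}(v-\widehat x_\rho)\|^2\le\rho+\eps^2$, and so $\|P_L(v-y_\rho)\|^2\le(1+\eps^2/\rho)\Delta(\rho)$.

Conversely, let $\rho=\eps^2$, $v\in\BL$, and $\|Q^{1/2}v\|^2\le\rho$. Then $\|v\|\le1$ and $\|S_-v\|\le\eps$, so both $v$ and $-v$ are compatible with the data $x=0$. Any method has an error of at least $\|P_Lv\|$ for one of them. The supremum of $\|P_Lv\|^2$ over these $v$ is $\Delta(\eps^2)$. Therefore
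\begin{equation}\label{two}
\Delta(\eps^2)\le\EE(\eps,L)^2\le\sup_{v,\eta}\|P_L(v-y_\rho)\|^2\le(1+\eps^2/\rho)\Delta(\rho),\qquad\rho>0.
\end{equation}
The same argument applies to $\EE_1$, with $P_L$ replaced by the projection on the $L$th coordinate. This replaces $\kappa^2$ by the $L$th diagonal entry of $FF^*$, which is $\sigma^2$.

The choice $\rho=\eps^2$ gives the factor $\sqrt2$. For this choice, $s-\lambda\to0$, so (i) follows from Lemmas \ref{L1}(ii) and \ref{L2}. By Proposition \ref{P1}(ii), this implies $\EE\to0$ for $\tau<\tau_*$.

For the other limits, take $\rho=\lambda\eps^2$ on the right of (\ref{two}). Then $1+\eps^2/\rho\to1$, and the values of $s$ on both sides are $\lambda+O(\log\lambda)$. The remaining assertions of (ii) follow from Lemma \ref{L3}(iii) and from Lemma \ref{L3}(i) with $\varphi=1$. Statement (iii) follows from (\ref{H}) and (\ref{Airy}). $\Box$

\section{Some examples}
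\subsection{Comparison of the constants}
For $L=1$, formula (\ref{CL}) becomes
\[
C(\rho,1)^2=(1+\mu/\rho)(1+\rho^{-1})^{-\mu}-1.
\]
The table gives rounded values of the closed formulas for $\Omega=\pi/2$. The value $\rho=0.4$ was used in the experiments of \cite{D1}.
\begin{center}
\begin{tabular}{cccc}
\hline
$\rho$ & $1+\rho^{-1}$ & $C(\rho,\infty)$ & $C(\rho,1)$\\
\hline
$0.4$ & $3.5$ & $0.668$ & $0.450$\\
$10^{-6}$ & $10^6$ & $500$ & $22.3$\\
\hline
\end{tabular}
\end{center}
For the unit impulse at $t=0$ in the low-pass case, (\ref{AR}) gives $y_\rho(1)=\pi^{-1}\sin\Omega\,\log(1+\rho^{-1})$. Thus even the first forecast value diverges as $\rho\to0$; compare Theorem \ref{Th1}.

\subsection{The impact of the shape of the gap}
Replace $G$ by $\{z\in\T:z^n\in G\}$, where $n$ is a positive integer. This preserves $\mu$, and hence $C(\rho,1)$ and $C(\rho,\infty)$. However, it replaces $u(z)$ by $u(z^n)$, so it multiplies $\tau_*$ by $n$, by (\ref{mono}).

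Given $\delta\in(0,1)$, we can therefore select gaps $G_k$, $k\ge1$, of measure $\delta2^{-k}$ and with $\tau_*\ge k$. Their union has measure at most $\delta$ and $\tau_*=\infty$. For this gap, $J(\tau)>0$ for all $\tau$. The minimax error then decays as a power of $\eps$ on every horizon proportional to $\log(1/\eps)$.

\section{Discussion and future development}
The paper describes the stability of the regularized closed equation on all horizons. The best constant for one step depends only on the measure of the gap, and the constant for the whole future does not depend on the gap at all. The shape of the gap enters the exponent on the horizons of order $\log(1/\rho)$, through the function $J$.

For a general gap and $\tau<\tau_*$, we found the exponent but not the prefactor. It would be useful to obtain the prefactor for finite unions of arcs, where several critical points can contribute. Another question is the minimax error when the length of the observed past, the horizon, and $\log(1/\eps)$ are all comparable. The lower bounds of Theorem \ref{Th5} remain valid in that case, but its upper bounds use the whole past.

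\end{document}
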